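# A short derivation of the limiting behavior of the multistage rank nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Bagui and Pal (1995) on the $m$-stage rank nearest neighbor rule for $s\ge 2$ univariate populations. The setting is theirs: $m$ is fixed, the training samples are independent with positive limiting proportions, and the point to be classified is a continuity point of the densities at which they do not all vanish. The proof applies Fatou's lemma to a single integral. It gives their formula, for all $s$ and $m$, for the probability that they compute. When $s\ge3$ and $m\ge2$, that probability can be smaller than the probability that the rule selects the given class, and the same proof gives the correct limit of the latter. When the sampling proportions tend to the priors, we deduce that the limiting error rate is nonincreasing in $m$, for arbitrary densities.

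*Keywords:* Classification; Rank nearest neighbor; Bayes error rate; Spacings; Fatou's lemma

## 1. Introduction

Suppose that a real observation $Z$ comes from one of the populations $\omega_1,\dots,\omega_s$ ($s\ge2$), which have densities $f_1,\dots,f_s$ and positive prior probabilities $\xi_1,\dots,\xi_s$. A classification rule is judged by its total probability of misclassification (TPMC). The smallest TPMC is attained by choosing a class that maximizes $\xi_if_i(Z)$, and it equals the Bayes error rate

$$R^*=1-\int\max_i \xi_if_i(z)\,dz. \tag{1}$$

When the densities are unknown, one works with a training sample of size $n_i$ from each $\omega_i$, all observations being independent of each other and of $Z$. Put $N=\sum_i n_i$. The sizes are nonrandom, and limits are taken as $N\to\infty$ with $n_i/N\to p_i\in(0,1)$.

Nearest neighbor rules go back to Fix and Hodges (1951), and Cover and Hart (1967) found the limiting error rate of the single nearest neighbor rule. Anderson (1966) proposed a two-population rule that uses ranks in place of distances. It was analyzed by Das Gupta and Lin (1980) and extended to $s$ populations by Bagui (1993). Bagui and Pal (1995), whose account of this history we follow, studied the $m$-stage univariate rank nearest neighbor ($m$-URNN) rule.

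**$m$-URNN Algorithm** (Bagui and Pal, 1995)

1. Locate the observed value $z$ in the ordered pooled sample.
2. For $j=1,\dots,m$, compare the labels of the $j$th observation to the left of $z$ and the $j$th observation to its right. At the first agreement, select the common label and stop.
3. If all $m$ pairs disagree, select one of the two labels of the $m$th pair by a fair coin.

Any convention may be used to select a class when there are tied values or fewer than $m$ observations on one side of $z$. The limits will not depend on it.

The main theorem of Bagui and Pal (their Theorem 2.3) is the limit formula (7) below. Their proof, the only published one we know, proceeds stage by stage. It uses the one-stage theorem of Bagui (1993) and four lemmas whose proofs are referred to Das Gupta and Lin (1980). These lemmas show that the neighbors exist, show that they converge to $z$, and describe the conditional law of the sample as successive pairs are removed.

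We compute the probability of all $2m$ labels at once, and only bound its limit from below. The lower bounds add up to one, so they are the limits. None of the five auxiliary results is needed, and there is no induction, tail estimate or dominating function.

The ingredients are classical. For $m=1$ our integrand is essentially that of Eqs. (10) and (11) of Bagui and Pal. Exponential limits for rescaled spacings are well known (Pyke, 1965; Nagaraja et al., 2015), and the use of total mass in place of domination is the idea of Scheffé (1947). Another natural approach is that of Cover and Hart: show that the neighbors converge to $z$, and use the conditional independence of the labels given the positions. That independence fails when the $n_i$ are fixed, so this approach needs a further comparison with random sample sizes; see Gadat et al. (2014, Section 3.2), who use Poissonization for the $k$-nearest neighbor rule. Our proof treats fixed sizes directly.

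One correction to the original statement is necessary. Bagui and Pal identify the probability of selecting $\omega_l$ with the expression in their Eq. (16). For $s\ge3$ and $m\ge2$ this expression omits some ways of selecting $\omega_l$, and their formula, read as a statement about the algorithm, is in general false. We therefore prove both their formula for their expression and the correct formula for the algorithm. The two agree when $s=2$ or $m=1$.

Section 2 contains the proof. Section 3 applies the result to the TPMC, and Section 4 concludes.

## 2. Limiting classification probabilities of the $m$-stage rule

Let $g=\sum_i p_if_i$. At a point $z$ with $g(z)>0$, put

$$\eta_l=\frac{p_lf_l(z)}{g(z)},\qquad \nu_l=\eta_l^2,\qquad \nu_{l0}=2\eta_l(1-\eta_l),\qquad q=1-\sum_{i=1}^s\eta_i^2. \tag{2}$$

The condition $g(z)>0$ is implicit in the original theorem, since $\nu_l$ and $\nu_{l0}$ are otherwise undefined. All probabilities in this section are conditional on $Z=z$.

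Fix $m\ge1$. Let $W=(W_1,\dots,W_{2m})$ list, from left to right, the labels of the $m$ observations just below $z$ and the $m$ observations just above it. If either side has fewer than $m$ observations, $W$ is undefined. The following lemma says that these labels are asymptotically independent.

**Lemma 2.1.** *Let $f_1,\dots,f_s$ be continuous at $z$, with $g(z)>0$. Then for every $w\in\{1,\dots,s\}^{2m}$,*

$$\mathrm P(W=w)\to Q(w):=\prod_{j=1}^{2m}\eta_{w_j}.$$

*In particular, the probability that $W$ is defined tends to one.*

**Proof.** Let the label $i$ occur $k_i$ times in $w$, and take $N$ so large that every $n_i\ge 2m$. The number of ordered lists of distinct training observations with labels $w_1,\dots,w_{2m}$ is

$$M=\prod_{i=1}^s\frac{n_i!}{(n_i-k_i)!}.$$

Apart from ties, which have probability zero, such a list is the list of neighbors of $z$ exactly when its values satisfy

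$$x_1<\dots<x_m<z<x_{m+1}<\dots<x_{2m}$$

and all other observations avoid $[x_1,x_{2m}]$. Different lists give disjoint events. Write the $2m$ successive gaps in this chain as $t_1/N,\dots,t_{2m}/N$. The change of variables from $x$ to $t$ has absolute Jacobian $N^{-2m}$, so

$$\mathrm P(W=w)=\int_{(0,\infty)^{2m}}\frac{M}{N^{2m}}\prod_{j=1}^{2m}f_{w_j}(x_j)\prod_{i=1}^s\Big(1-\int_{x_1}^{x_{2m}}f_i\Big)^{n_i-k_i}dt. \tag{3}$$

Here $M/N^{2m}\to\prod_jp_{w_j}$. For fixed $t$, each $x_j$ tends to $z$, and continuity gives

$$f_{w_j}(x_j)\to f_{w_j}(z),\qquad N\int_{x_1}^{x_{2m}}f_i\to f_i(z)\sum_jt_j. \tag{4}$$

Thus the last product in (3) tends to $\exp(-g(z)\sum_jt_j)$. By Fatou's lemma,

$$\liminf \mathrm P(W=w)\ \ge\ \prod_{j=1}^{2m}\int_0^\infty p_{w_j}f_{w_j}(z)\,e^{-g(z)t_j}\,dt_j=Q(w). \tag{5}$$

The numbers $Q(w)$ sum to one. Applying (5) to every $w'\ne w$, we get

$$\limsup\mathrm P(W=w)\le1-\sum_{w'\ne w}Q(w')=Q(w).\qquad\square$$

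Let $\phi_l^{(j)}$ be $1$, $\frac12$ or $0$ according as two, one or none of the labels in the $j$th pair $(W_{m+1-j},W_{m+j})$ equal $l$. Its value when $W$ is undefined is immaterial. The expression in Eq. (16) of Bagui and Pal is

$$\widetilde\Pi^{(m)}_{l,N}(z)=\sum_{j=1}^m\mathrm P\big(\phi_l^{(1)}=\dots=\phi_l^{(j-1)}=\tfrac12,\ \phi_l^{(j)}=1\big)+\tfrac12\,\mathrm P\big(\phi_l^{(1)}=\dots=\phi_l^{(m)}=\tfrac12\big). \tag{6}$$

Let $\Pi^{(m)}_{l,N}(z)$ be the probability that the $m$-URNN algorithm selects $\omega_l$. We can now prove the main theorem, in which $0^0=1$.

**Theorem 2.1.** *Let $f_1,\dots,f_s$ be continuous at $z$, with $g(z)>0$. For every $s\ge2$, every fixed $m\ge1$ and every $l$,*

$$\lim\widetilde\Pi^{(m)}_{l,N}(z)=\nu_l\sum_{i=0}^{m-1}\nu_{l0}^{\,i}+\tfrac12\nu_{l0}^{\,m}, \tag{7}$$

*and*

$$\Pi_l^{(m)}(z):=\lim\Pi^{(m)}_{l,N}(z)=\nu_l\sum_{i=0}^{m-1}q^{i}+\tfrac12\nu_{l0}\,q^{m-1}. \tag{8}$$

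**Proof.** Since $W$ has finitely many possible values, Lemma 2.1 allows both limits to be computed under $Q$. Under $Q$ the $m$ pairs are independent. Each pair has two labels $l$ with probability $\nu_l$, exactly one label $l$ with probability $\nu_{l0}$, and unequal labels with probability $q$.

The $j$th term of the sum in (6) therefore tends to $\nu_{l0}^{j-1}\nu_l$, and the final term tends to $\frac12\nu_{l0}^m$. This is (7). Under $Q$, the algorithm selects $\omega_l$ by agreement at stage $j$ with probability $q^{j-1}\nu_l$, and by the coin with probability $\frac12q^{m-1}\nu_{l0}$. This is (8). $\square$

**Remark 2.1.** The algorithm continues past every disagreeing pair, whereas (6) continues only past those that contain the label $l$. The difference $q-\nu_{l0}$ is the sum of $\eta_i\eta_j$ over ordered pairs of distinct indices other than $l$. Hence (7) and (8) coincide exactly when $m=1$, or $\eta_l=0$, or at most one $\eta_i$ with $i\ne l$ is positive. This includes every two-population problem.

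For an example of the discrepancy, take three identical normal densities, $p_i=\frac13$ and $m=2$. Formula (7) gives $\frac7{27}$ for each class. These values sum to $\frac79$, so they cannot be the limiting selection probabilities under any method of breaking ties. Formula (8) gives $\frac13$ for each class.

**Remark 2.2.** Theorem 2.1 also holds, with $p_i=\xi_i$, when the labeled training observations are drawn independently from the mixture. Given the whole sequence of labels, the sample sizes are fixed, and $n_i/N\to\xi_i$ almost surely. Apply the theorem conditionally and use bounded convergence. The same applies to the results of Section 3.

## 3. Limiting TPMC and the number of stages

This section is not needed for Theorem 2.1. It establishes, for the algorithm itself, the inequalities stated in Theorem 2.4 of Bagui and Pal, which they derived from (7). We first remove the continuity assumption.

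**Lemma 3.1.** *For arbitrary densities, the conclusions of Lemma 2.1 and Theorem 2.1 hold for almost every $z$ with $g(z)>0$.*

**Proof.** By Lebesgue's differentiation theorem, almost every $z$ satisfies

$$\frac1h\int_{-h}^h|f_i(z+u)-f_i(z)|\,du\to0\quad\text{as }h\downarrow0,\qquad i=1,\dots,s.$$

At such a point the second limit in (4) holds for every $t$. Moreover, the functions $u\mapsto f_i(z+u/N)$ converge to the constant $f_i(z)$ in $L^1$ on every bounded interval. Every subsequence thus has a further subsequence along which they converge for almost every $u$ and all $i$.

Each $N(x_j-z)$ is, up to sign, a nonempty sum of coordinates of $t$. So along this further subsequence the first limit in (4) holds for almost every $t$, which suffices for Fatou's lemma. The proof of Lemma 2.1 then gives $\mathrm P(W=w)\to Q(w)$ along it. Since the first subsequence was arbitrary, the whole sequence converges, and the proof of Theorem 2.1 applies unchanged. $\square$

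**Theorem 3.1.** *Let the densities be arbitrary and let $p_i=\xi_i$ for all $i$. For each fixed $m\ge1$, the TPMC of the $m$-URNN rule has a limit $R^{(m)}$. With $a=\sum_i\eta_i^2$ and integrals taken over $\{g>0\}$,*

(i) $\displaystyle R^{(m)}-R^{(m+1)}=\int q^{m-1}\sum_l\eta_l(\eta_l-a)^2\,g\,dz\ \ge\ 0$;

(ii) $\displaystyle R^{(\infty)}:=\lim_{m\to\infty}R^{(m)}=1-\int\frac{\sum_l\eta_l^3}{\sum_l\eta_l^2}\,g\,dz\ \ge\ R^*$.

**Proof.** The TPMC equals $1-\sum_l\int\Pi^{(m)}_{l,N}\,\xi_lf_l\,dz$. By Lemma 3.1 and dominated convergence, it tends to

$$R^{(m)}=1-\int\sum_l\eta_l\,\Pi_l^{(m)}\,g\,dz. \tag{9}$$

Since $q=1-a$, formula (8) gives

$$\Pi_l^{(m+1)}-\Pi_l^{(m)}=q^{m-1}\big[\eta_l^2(1-a)-\eta_l(1-\eta_l)a\big]=q^{m-1}\eta_l(\eta_l-a).$$

Also $\sum_l\eta_l(\eta_l-a)=0$, so $\sum_l\eta_l^2(\eta_l-a)=\sum_l\eta_l(\eta_l-a)^2$. Substitution in (9) proves (i).

Since $q<1$, formula (8) gives $\Pi_l^{(m)}\to\eta_l^2/a$ as $m\to\infty$. Dominated convergence in (9) yields the equality in (ii). The inequality follows from (1) and $\sum_l\eta_l^3\le a\max_l\eta_l$. $\square$

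## 4. Conclusions

For fixed $m$ and positive limiting sample proportions, the behavior of the $m$-URNN rule at a continuity point with $g(z)>0$ follows from the single integral (3). Fatou's lemma gives a lower bound for each pattern of labels, and the total mass of these bounds gives both the limits and the existence of the neighbors with probability tending to one.

This proves the formula of Bagui and Pal for their expression (6), and for the rule itself when $s=2$ or $m=1$. In general the rule obeys (8). Their conclusion that an additional stage cannot increase the limiting TPMC remains true for any number of populations and any densities, provided the sampling proportions tend to the priors.
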